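\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Domains of robust sums of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust sum of an infinite family of functions is the supremum of its
finite partial sums. We ask which subsets of $\R^n$ occur as its domain when
the functions are real-valued and convex. Such a set is convex and $F_\sigma$,
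and for ordinary suprema there is no other restriction. For robust sums the
answer depends on the dimension. If $n\le 3$, every non-empty convex
$F_\sigma$ set occurs, even for a sequence of affine functions. If $n\ge 4$,
there is a bounded convex $F_\sigma$ set such that every robust sum which is
finite on it is also finite at some point outside it. The same threshold holds
for robust-$L_p$ residuals of linear inequality systems and for Laplace
transforms of positive measures.
\end{abstract}

\noindent\textbf{Keywords} \ Robust sum function $\cdot$ Effective domain
$\cdot$ Series of convex functions $\cdot$ Faces of convex sets $\cdot$
Laplace transform

\medskip
\noindent\textbf{Mathematics Subject Classifications} \ 52A41 $\cdot$ 52A20
$\cdot$ 90C34 $\cdot$ 40A30

\section{Introduction}

Let $(f_i)_{i\in I}$ be an infinite family of real-valued convex functions on
$\R^n$, and let $\mathcal F(I)$ be the collection of non-empty finite subsets
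of $I$. Dinh, Goberna and Volle \cite{DGV} introduced the \textit{robust sum}
\begin{equation}
f(x)=\sum\nolimits_{i\in I}^{R}f_i(x):=\sup_{J\in\mathcal F(I)}\sum_{i\in J}f_i(x)
\label{1.1}
\end{equation}
and developed a duality theory for its unconstrained minimization. Although
every $f_i$ is finite, $f$ may take the value $+\infty$. The problem therefore
carries the hidden constraint
\[
x\in\dom f:=\{x\in\R^n:f(x)<+\infty\}.
\]
In \cite{DGV} this set is assumed to be non-empty. Here we ask which sets it
can be.

A first instance is one of the motivating examples of \cite{DGV}. For a
possibly inconsistent system $\{\langle y_i,x\rangle\le t_i,\ i\in I\}$ and
$1\le p<\infty$, one minimizes the \textit{robust-$L_p$ residual}
\begin{equation}
\Big[\sum\nolimits_{i\in I}^{R}\big((\langle y_i,x\rangle-t_i)^{+}\big)^p\Big]^{1/p},
\label{1.2}
\end{equation}
where $t^+:=\max\{t,0\}$. The domain of \eqref{1.2} is the set of candidates
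for a best approximate solution.

A second instance is the \textit{Laplace transform} of a positive Borel
measure $\mu$ on $\R^n$,
\begin{equation}
L_\mu(x):=\int e^{\langle y,x\rangle}\,d\mu(y)
=\sum\nolimits_{i\in\N}^{R}\int_{i-1\le|y|<i}e^{\langle y,x\rangle}\,d\mu(y).
\label{1.3}
\end{equation}
Its domain is the natural parameter space of the exponential family generated
by $\mu$ (see \cite{BN}).

The function $f$ in \eqref{1.1} is convex and lower semicontinuous (lsc), so
$\dom f$ is a convex $F_\sigma$ set. Two facts suggest that nothing more can
be said. First, every convex $F_\sigma$ set is the domain of a supremum of
affine functions (Lemma \ref{L2.2}). Second, every $F_\sigma$ set is the
convergence set of a series of non-negative continuous functions: write it as
an increasing union of closed sets, and collect the terms of locally finite,
compactly supported partitions of unity on their complements.

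Our purpose is to show that this expectation is correct \textit{if and only if
$n\le3$}. In those dimensions affine functions suffice, and the sum of their
positive parts can be made to have finitely many non-zero terms at each point
of the domain. In $\R^4$ we construct a convex $F_\sigma$ set on which no
robust sum of real-valued convex functions can be finite without being finite
on a larger set.

Convergence sets of sequences of continuous functions, with no convexity
requirement, were described by Hahn \cite{Hahn} and Sierpi\'nski \cite{Sier}.
Work on infinite sums of convex functions has concentrated on
subdifferentials, conjugates and optimality conditions (see \cite{Zheng},
\cite{VZ}, \cite{DGV2}, \cite{HKL}). The closest results on domains that we
know are those of Vall\'ee and Z\u alinescu \cite[Proposition 12, Examples 13
and 14]{VZ}. They exhibit series of exponentials whose domains are open or
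closed half-lines in $\R$, and one whose domain is an open half-line in
$\R^2$. Realizing an open or a closed convex set is elementary in every
dimension, and we claim no novelty for that case. The difficulty lies in
prescribing an arbitrary admissible part of the boundary. We are not aware of
an earlier treatment of this question.

Section 2 collects the basic rules for domains. Section 3 introduces removable
sets, which allow the complement of a convex set to be treated piece by piece.
Section 4 proves the positive result (Theorem \ref{T4.1}) and Section 5 the
negative one (Theorem \ref{T5.1}). Section 6 combines them and covers the two
instances above (Theorem \ref{T6.1}).

\section{Some rules for domains}

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit
ball, and $\co A$, $\overline A$, $\bd A$ for the convex hull, the closure and
the boundary of $A$. The linear part of an affine function $\phi$ is denoted
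by $d\phi$.

The convex hull of a compact subset of $\R^n$ is compact. Hence every convex
$F_\sigma$ set $D$ is the union of an increasing sequence $(K_j)$ of compact
convex sets. We call such a sequence an \textit{exhaustion} of $D$. It can be
chosen so that $K_1$ contains any given compact subset of $D$.

By \cite[Lemma 2.3]{DGV}, the robust sum of a family of real numbers is finite
exactly when the sum of their positive parts is finite. Thus
\begin{equation}
\dom f=\Big\{x\in\R^n:\sum_{i\in I}f_i^+(x)<+\infty\Big\}.
\label{2.1}
\end{equation}

\begin{lemma}
\label{L2.1}
If $D\subset\dom f$, then $f_i\le0$ on $\overline D$ for all but countably
many $i\in I$.
\end{lemma}

\textit{Proof.} Take a countable dense subset of $D$. By \eqref{2.1}, only
countably many $f_i$ are positive at some point of it. The others are
non-positive on $\overline D$ by continuity. \qed

The next lemma shows that ordinary suprema see no difference between
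dimensions.

\begin{lemma}
\label{L2.2}
A non-empty set $D\subset\R^n$ is the domain of a supremum of affine functions
if and only if it is convex and $F_\sigma$.
\end{lemma}

\textit{Proof.} Necessity follows by taking lower level sets. Conversely, let
$(K_j)$ be an exhaustion of $D$. Put $h(x):=|x|^2+\min\{j:x\in K_j\}$ on $D$
and $h:=+\infty$ elsewhere. Then $h$ is proper, lsc and non-negative, and
$h(x)/|x|\to+\infty$ as $|x|\to\infty$. The convex hull of such a function is
proper and lsc \cite[Corollary 3.47]{RW}. It is therefore a supremum of affine
functions, and its domain is $\co\dom h=D$. \qed

\section{Removable sets}

In this section and the next, $D\subset\R^n$ is a convex $F_\sigma$ set and
$C:=\overline D$.

\begin{definition}
A set $E\subset\R^n\setminus D$ is removable from $D$ if, for every compact
convex set $K\subset D$, there is a countable family $(\ell_i)$ of affine
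functions such that:\newline
$(R1)$ every $\ell_i$ is negative on $K$;\newline
$(R2)$ for each $x\in D$, $\ell_i(x)<0$ for all but finitely many $i$;\newline
$(R3)$ for each $x\in E$, $\ell_i(x)\ge1$ for some $i$.
\end{definition}

\begin{lemma}
\label{L3.1}
Compact sets disjoint from $D$ are removable. Subsets and countable unions of
removable sets are removable.
\end{lemma}

\textit{Proof.} For $x\notin K$ there is an affine function which is negative
on $K$ and greater than $1$ near $x$. Finitely many of these suffice for a
compact set disjoint from $K$. The assertion on subsets is clear.

Let $E_1,E_2,\dots$ be removable. Take an exhaustion with $K\subset K_1$, and
join the families associated with the pairs $(E_j,K_j)$. A point of $D$ lies
in $K_j$ for all large $j$, so $(R2)$ is preserved. \qed

\begin{lemma}
\label{L3.2}
If $\R^n\setminus D$ is removable, there is a sequence $(\ell_i)_{i\in\N}$ of
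affine functions such that
\begin{equation}
\begin{array}{lll}
x\in D&\Longrightarrow&\ell_i(x)<0\text{ for all but finitely many }i,\\
x\notin D&\Longrightarrow&\ell_i(x)\ge1\text{ for infinitely many }i.
\end{array}
\label{3.1}
\end{equation}
In particular, $D=\dom\sum\nolimits_{i\in\N}^R\ell_i$.
\end{lemma}

\textit{Proof.} Join, with repetitions, the families associated with the
members of an exhaustion. If the resulting family is finite, add infinitely
many copies of the constant $-1$. The last assertion follows from \eqref{2.1}.
\qed

\begin{lemma}
\label{L3.3}
Let $H=\{\phi=0\}$ be a hyperplane, where $\phi$ is affine and $\phi\le0$ on
$D$. If $H\setminus D$ is removable from $D\cap H$ within the affine space
$H$, then it is removable from $D$.
\end{lemma}

\textit{Proof.} Given $K$, take an exhaustion of $D$ with $K\subset K_1$. Let
$\ell_1,\ell_2,\dots$ be a family on $H$ associated with $K\cap H$, and extend
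each $\ell_i$ affinely to $\R^n$. The set
\[
P_i:=K\cup\big(K_i\cap\{\phi\le-1/i\}\big)
\]
is compact, and $\phi<0$ on the compact set $P_i\cap\{\ell_i\ge0\}$. So
$\ell_i+M_i\phi<0$ on $P_i$ for $M_i$ large enough. These functions agree with
the $\ell_i$ on $H$, and each point of $D\setminus H$ lies in $P_i$ for all
large $i$. Hence they satisfy $(R1)$--$(R3)$. \qed

It is convenient to work with open sets instead of half-spaces. A \textit{cut}
is a pair $(A,V)$, with $A$ compact and $V$ open, such that
$A\cap\co(C\setminus V)=\emptyset$.

\begin{lemma}
\label{L3.4}
Let $E\subset\R^n\setminus D$. Suppose that for every compact convex
$K\subset D$ there are countably many cuts $(A_i,V_i)$ such that the $A_i$
cover $E$, no $V_i$ meets $K$, and each point of $D$ lies in only finitely
many $V_i$. Then $E$ is removable.
\end{lemma}

\textit{Proof.} Number the cuts by positive integers and take an exhaustion
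with $K\subset K_1$. The set $P_i:=\co(K_i\setminus V_i)$ is compact, contains
$K$ and misses $A_i$. So there are finitely many affine functions, negative on
$P_i$, whose maximum is at least $1$ on $A_i$. Join these finite families.
Each point of $D$ lies in all but finitely many $P_i$, which gives $(R2)$.
\qed

The last lemma of this section supplies the open sets. For a multifunction $N$
we write $N(A):=\bigcup_{x\in A}N(x)$.

\begin{lemma}
\label{L3.5}
Let $L\subset\R^n$ be compact, $W\subset\R^n$ closed, and
$N:L\setminus W\rightrightarrows\R^n$. Assume that
\begin{equation}
x_k\in L\setminus W,\ \ x_k\to z\in W,\ \ y_k\in N(x_k),\ \ y_k\to y
\quad\Longrightarrow\quad y\in W.
\label{3.2}
\end{equation}
Then there are compact sets $A_m$ with union $L\setminus W$, and open sets
$U_m\supset N(A_m)$, $m\in\N$, such that each point outside $W$ lies in only
finitely many $U_m$.
\end{lemma}

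\textit{Proof.} Let $\omega(y):=\min\{\dist(y,W),(1+|y|)^{-1}\}$, with
$\dist(y,\emptyset)=+\infty$. This function is continuous, takes values in
$[0,1]$ and vanishes exactly on $W$. Put
\[
A_m:=\Big\{x\in L:\frac1{m+1}\le\omega(x)\le\frac1m\Big\},\qquad
\beta_m:=\sup_{N(A_m)}\omega,
\]
with $\beta_m:=0$ if $N(A_m)$ is empty.

We claim that $\beta_m\to0$. Otherwise there are $\beta>0$, $m_k\to\infty$,
$x_k\in A_{m_k}$ and $y_k\in N(x_k)$ with $\omega(y_k)\ge\beta$. Both
sequences of points are bounded. Along a subsequence, $x_k\to z\in W$ and
$y_k\to y\notin W$, contrary to \eqref{3.2}. The sets
$U_m:=\{\omega<\beta_m+1/m\}$ are therefore as required. \qed

\section{Domains in dimension at most three}

For $x\in C$, let $\Phi(x)$ be the smallest face of $C$ containing $x$. It is
closed, and $x$ lies in its relative interior \cite[Section 18]{Rock}. Let
$\Sigma$ be a set with the following property:
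\begin{equation}
\Sigma\text{ is closed and is a union of faces of }C\text{ of dimension at most }1.
\label{4.1}
\end{equation}

Let $x\in\Sigma$. If $x$ is not an extreme point of $C$, it divides $\Phi(x)$
into two closed parts, which we call the \textit{half-faces} at $x$. If $x$ is
extreme, its only half-face is $\{x\}$. When $x$ is written as a convex
combination of points of $C$ with positive weights, these points lie in
$\Phi(x)$, and every half-face at $x$ contains one of them. Thus, for
$A\subset\Sigma$ compact and $V$ open,
\begin{equation}
V\text{ contains a half-face at each point of }A
\quad\Longrightarrow\quad(A,V)\text{ is a cut}.
\label{4.2}
\end{equation}

\begin{lemma}
\label{L4.1}
Assume \eqref{4.1}. Let $x_k\in\Sigma$ converge to a point $z$ which is not
extreme in $C$, and let $y_k\in\Phi(x_k)$ converge to $y$. Then $y\in\Phi(z)$.
\end{lemma}

\textit{Proof.} The points $(x_k+y_k)/2$ lie in $\Sigma$, hence so does
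$(z+y)/2$. The face $\Phi((z+y)/2)$ thus has dimension at most $1$. It
contains $y$ and $z$, and so it contains the one-dimensional face $\Phi(z)$.
The two faces therefore coincide. \qed

\begin{proposition}[Faces of dimension at most one]
\label{P4.1}
If \eqref{4.1} holds, then $\Sigma\setminus D$ is removable from $D$.
\end{proposition}

\textit{Proof.} We split $\Sigma\setminus D$ into countably many sets, not
depending on $K$, and apply Lemma \ref{L3.4} to each of them. This suffices by
Lemma \ref{L3.1}.

Given a compact convex $K\subset D$, fix an exhaustion with $K\subset K_1$.
Choose closed balls $B_j$ covering $\R^n\setminus K$, and larger concentric
open balls $B_j'\subset\R^n\setminus K$, $j\in\N$, such that each point lies
in only finitely many $B_j'$. (This is the usual Whitney-type covering.)

\medskip
\textit{Step 1: the extreme points of $C$ in $\Sigma\setminus D$.} Fix $j$ and
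put
\[
L:=\Sigma\cap B_j,\qquad W:=\co(C\cap\bd B_j').
\]
The set $W$ is compact and contains no extreme point of $C$ lying in $B_j$.
For $x\in L\setminus W$, the convexity of $W$ lets us choose a half-face
$N(x)$ at $x$ which misses $W$. As $N(x)$ is a connected subset of $C$ that
misses $\bd B_j'$, it lies in $B_j'$.

We check \eqref{3.2}. The limit $z\in L\cap W$ is a convex combination of
points of $C\cap\bd B_j'$. So $\Phi(z)$ is one-dimensional and meets
$\bd B_j'$ on both sides of $z$, whence
$\Phi(z)\cap\overline{B_j'}\subset W$. By Lemma \ref{L4.1}, the limit $y$ lies
in this set.

Let $A_m,U_m$ be given by Lemma \ref{L3.5}, and put
$V_m:=(U_m\cap B_j')\setminus W$. By \eqref{4.2}, the pairs $(A_m,V_m)$ are
cuts. The $A_m$ cover the extreme points of $C$ in $L$, and each point lies in
only finitely many $V_m$. Since $V_m\subset B_j'$, the cuts obtained for all
$j$ satisfy the hypotheses of Lemma \ref{L3.4}.

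\medskip
\textit{Step 2: splitting the remaining points.} Let $v$ be a coordinate
functional or its negative, and let $r\in\N$. The set
\[
S:=\{x\in\Sigma:\ x\pm e\in C\text{ for some }e\in\mathbb B\text{ with }v(e)\ge1/r\}
\]
is closed. For $x\in S$ we now take the half-face
\[
N(x):=\{y\in\Phi(x):v(y)\ge v(x)\},
\]
and we put $E:=\{x\in S:N(x)\cap D=\emptyset\}$. At a non-extreme point of
$\Sigma\setminus D$, one of the two half-faces misses the convex set $D$. So
the countably many sets $E$ cover all such points. Fix one of them.

By Lemma \ref{L4.1}, $N$ has closed graph. Hence, for compact sets
$A\subset S$ and $P\subset\R^n$, the set $N(A)$ is closed and
$\{x\in A:N(x)\cap P\ne\emptyset\}$ is compact.

If $N(x)$ is bounded, let $q(x)$ be its endpoint other than $x$. Two distinct
one-dimensional faces can meet only at a common endpoint. Hence, for
$x,z\in S$ with $N(x)\cap N(z)\neq\emptyset$,
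\begin{equation}
\Phi(x)=\Phi(z)\qquad\text{or}\qquad N(x)\cap N(z)=\{q(x)\}=\{q(z)\}.
\label{4.3}
\end{equation}

\medskip
\textit{Step 3: the cuts for $E$.} Fix $j$ and put
\[
\begin{array}{ll}
L:=S\cap B_j,&P:=K_j\setminus B_j',\\
Z:=\{x\in L:N(x)\cap P\ne\emptyset\},\qquad&W:=N(Z).
\end{array}
\]
Suppose that $x\in L$ and $z\in Z$ have the same face. Then $N(x)$ and $N(z)$
differ only within $[x,z]\subset B_j$, so $x\in Z$. By \eqref{4.3} it follows
that
\begin{equation}
\text{for }x\in L\setminus Z,\text{ the set }N(x)\text{ can meet }W\text{ only at }q(x).
\label{4.4}
\end{equation}
In particular $L\cap W=Z$, and \eqref{3.2} holds because $N$ has closed graph.
Lemma \ref{L3.5} gives compact sets $A_m$ with union $L\setminus Z$, and open
sets $U_m$.

A further subdivision deals with the endpoints in \eqref{4.4}. For each $m$ put
\[
Z_m:=\{x\in A_m:N(x)\cap W\cap K_m\ne\emptyset\},\qquad W_m:=N(Z_m).
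\]
By \eqref{4.4}, a point $x\in A_m$ lies in $Z_m$ exactly when $q(x)$ exists
and belongs to $W\cap K_m$. If $x\in A_m$ and $N(x)$ meets $N(z)$ for some
$z\in Z_m$, both alternatives in \eqref{4.3} give $q(x)=q(z)$, so $x\in Z_m$.
Therefore $A_m\cap W_m=Z_m$, and $N(x)$ misses $W_m$ for every
$x\in A_m\setminus Z_m$.

Lemma \ref{L3.5}, applied to $A_m$ and $W_m$, gives compact sets $A_{m,i}$
with union $A_m\setminus Z_m$, and open sets $U_{m,i}$. Define
\[
V_{m,i}:=(U_{m,i}\cap U_m)\setminus\big(W_m\cup(W\cap K_m)\cup P\big).
\]
This set is open and contains $N(A_{m,i})$, so $(A_{m,i},V_{m,i})$ is a cut.
It misses $K$, because $K\subset P$. A point of $E$ belongs neither to $Z$ nor
to any $Z_m$, so the $A_{m,i}$ cover $E\cap B_j$.

Finally, let $x\in D$. We count the triples $(j,m,i)$ whose open set contains
$x$.
\begin{itemize}
\item Only finitely many $j$ occur, since $x\in K_j\setminus B_j'$ for all
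large $j$.
\item For fixed $j$, only finitely many $m$ occur. If $x\notin W$ this follows
from the choice of the $U_m$. If $x\in W$, then $x\in W\cap K_m$ for all large
$m$.
\item For fixed $j$ and $m$, only finitely many $i$ occur. If $x\notin W_m$
this follows from the choice of the $U_{m,i}$. If $x\in W_m$, none occurs.
\end{itemize}
By Lemma \ref{L3.4}, $E$ is removable. \qed

We can now prove the positive result.

\begin{theorem}[Prescribed domains]
\label{T4.1}
Let $n\le3$ and let $D\subset\R^n$ be a convex $F_\sigma$ set. Then there is a
sequence $(\ell_i)$ of affine functions satisfying \eqref{3.1}. In particular,
$D$ is the domain of their robust sum.
\end{theorem}

\textit{Proof.} By Lemma \ref{L3.2} it is enough to show that
$\R^n\setminus D$ is removable. We use induction on $n$, the case $n=0$ being
trivial. The induction hypothesis and Lemma \ref{L3.3} show that
$H\setminus D$ is removable whenever $H$ bounds a closed half-space containing
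$D$. Open sets disjoint from $D$ are removable by Lemma \ref{L3.1}. This
settles the case in which $D$ lies in a hyperplane.

Otherwise $D$ and $C$ have the same non-empty interior, and it remains to
treat $\bd C\setminus D$. The relative interiors of the $(n-1)$-dimensional
faces of $C$ are pairwise disjoint and open in $\bd C$. So there are countably
many such faces. Each lies in a supporting hyperplane, so their points outside
$D$ form a removable set.

Let $\Sigma$ be the complement in $\bd C$ of these relative interiors. It is
closed, and it is the union of the faces of dimension at most $n-2\le1$.
Proposition \ref{P4.1} and Lemma \ref{L3.1} complete the proof. \qed

\begin{corollary}
\label{C4.1}
The conclusion of Theorem \ref{T4.1} holds for every $n$ if, in addition, $D$
is a $G_\delta$ set or all proper faces of $\overline D$ have dimension at
most $1$.
\end{corollary}

\textit{Proof.} In the first case $\R^n\setminus D$ is a countable union of
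compact sets. In the second, apply Proposition \ref{P4.1} to the relative
boundary of $\overline D$. Conclude by Lemmas \ref{L3.1} and \ref{L3.2}. \qed

\section{An obstruction in dimension four}

A series of non-negative convex functions has continuous partial sums and
convex tails. If a tail is small at $a$ and at $b$, it is small at $(a+b)/2$.
We shall use this to pass, with an arbitrarily small increase of the sum, from
the midpoint of a segment to the midpoint of a nearby segment joining
endpoints of two different members of a family. The geometric task is to repeat
this step indefinitely while leaving every member of an exhaustion.

A \textit{cell} is a quadruple $Q=(z,c,a,b)$ of non-collinear points of $\R^4$
with $z+c=a+b$. These points are the vertices of a parallelogram with
diagonals $[z,c]$ and $[a,b]$. We denote them by $z(Q)$, $c(Q)$, $a(Q)$,
$b(Q)$, and the center by $m(Q)$. The distance between two cells is the
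largest distance between corresponding vertices.

A \textit{chain} is a finite sequence of cells $Q_j=(z_j,c_j,a_j,b_j)$,
$j=1,\dots,k$, with $c_{j+1}=b_j$ for $j<k$. The index $j$ is the
\textit{level} of $Q_j$. Given a finite set $\mathcal V\subset\R^4$, a
non-constant affine function \textit{exposes} a subset of $\mathcal V$ if it
vanishes on that subset and is negative on the rest of $\mathcal V$.

\begin{definition}
A configuration is a finite collection of chains, with set of vertices
$\mathcal V$, such that:\newline
$(C1)$ each point of $\mathcal V$ has a level, and in a cell of level $j$ the
vertices $z,c$ have level $j-1$ while $a,b$ have level $j$;\newline
$(C2)$ the set of vertices of each cell is exposed in $\mathcal V$, and no two
cells have the same set of vertices;\newline
$(C3)$ in each chain $(Q_1,\dots,Q_k)$, the point $c_j$ is a vertex only of
$Q_j$ and, if $j>1$, of $Q_{j-1}$; for $j<k$, the point $a_j$ is a vertex only
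of $Q_j$.
\end{definition}

By $(C3)$, the vertex $z$ of a cell is never one of the points $c_j$, or $a_j$
with $j<k$, of any chain. So using it again as the vertex $z$ of a new cell
does not violate $(C3)$. The next lemma is where the fourth dimension is
needed.

\begin{lemma}
\label{L5.1}
Let $(Q_1,\dots,Q_k)$ be an initial segment of a chain in a configuration, and
let $\eta>0$. There is a chain $(Q_1',\dots,Q_k')$, with $z_j'=z_j$, with all
its other vertices outside $\mathcal V$, and with $Q_j'$ within $\eta$ of
$Q_j$, whose addition gives a configuration in which $\{a_k,b_k'\}$ is
exposed.
\end{lemma}

\textit{Proof.} Let $\phi_j$ expose $Q_j$. Since $Q_j$ spans a plane in
$\R^4$, there is an affine function $\psi_j$ vanishing on $Q_j$ such that
$d\phi_j$ and $d\psi_j$ are linearly independent. After scaling $\psi_j$ down,
both $\phi_j+\psi_j$ and $\phi_j-\psi_j$ expose $Q_j$.

\medskip
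\textit{Step 1: the displacements.} For $2\le j\le k$, the space
$Y_j:=\ker d\phi_{j-1}\cap\ker d\phi_j$ has dimension at least $2$. If
$d\psi_j$ vanished on $Y_j$, then $Y_j$ would be the direction plane of $Q_j$.
Since $\phi_{j-1}(c_j)=0$, the function $\phi_{j-1}$ would then vanish on
$Q_j$, which is impossible by $(C2)$. In the same way, $d\psi_{j-1}$ does not
vanish on $Y_j$. So there is $u_j\in Y_j$ with $d\psi_{j-1}(u_j)\ne0$ and
$d\psi_j(u_j)\ne0$. Choose also $u_1\in\ker d\phi_1$ with $d\psi_1(u_1)>0$.

For $j=2,\dots,k$ in turn, multiply $u_j$ by a non-zero scalar and, if
necessary, change the sign of $\psi_j$, so that
\[
d\psi_{j-1}(u_j)=\tfrac12\,d\psi_{j-1}(u_{j-1}),\qquad d\psi_j(u_j)>0.
\]
Take $e\in\R^4$ with $d\phi_k(e)=1$ and $d\psi_k(e)=0$, and fix
$0<\tau<\frac12d\psi_k(u_k)$. For a number $M>0$ to be chosen, put
\[
u_{k+1}:=\tfrac12u_k+\tau e+M(a_k-b_k).
\]

The \textit{moving points} are the $c_j$, $a_j$ and $b_j$ with $j\le k$. By
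$(C1)$ and $(C3)$, none of $z_1,\dots,z_k$ is among them. We give them the
velocities
\[
\dot c_j:=u_j,\qquad \dot b_j:=u_{j+1},\qquad \dot a_j:=u_j-u_{j+1}.
\]
These are consistent with $c_{j+1}=b_j$, and $\dot a_j+\dot b_j=\dot c_j$.
Whatever the value of $M$, we have
\begin{equation}
d\psi_j(\dot w)>|d\phi_j(\dot w)|,\qquad w\in\{c_j,a_j,b_j\},\ j\le k,
\label{5.1}
\end{equation}
and
\begin{equation}
d\phi_k(\dot c_k)=0,\qquad d\phi_k(\dot a_k)=-\tau,\qquad d\phi_k(\dot b_k)=\tau.
\label{5.2}
\end{equation}

Let $R$ be a cell other than $Q_1,\dots,Q_k$, exposed by $\phi_R$. By $(C3)$,
the only moving points that can be vertices of $R$ are $a_k$ and $b_k$. They
cannot both be vertices of $R$. Otherwise $\phi_R(z_k)+\phi_R(c_k)=0$, so
$\phi_R$ would vanish on $Q_k$, contrary to $(C2)$. If $a_k$ is a vertex of
$R$, then $d\phi_R(b_k-a_k)<0$, so $d\phi_R(\dot a_k)<0$ for large $M$. The
case of $b_k$ is symmetric. We fix $M$ so large that, for all these cells $R$,
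\begin{equation}
d\phi_R(\dot w)<0\quad\text{for every moving vertex }w\text{ of }R.
\label{5.3}
\end{equation}

For $\varepsilon>0$ put $w':=w+\varepsilon\dot w$ and
$Q_j':=(z_j,c_j',a_j',b_j')$, and give $w'$ the level of $w$. For small
$\varepsilon$, the $Q_j'$ form a chain with $Q_j'$ within $\eta$ of $Q_j$, and
the points $w'$ are distinct and lie outside $\mathcal V$. Then $(C1)$ and
$(C3)$ hold, and no two cells have the same set of vertices.

\medskip
\textit{Step 2: all cells are exposed.} A function negative at $w$ is negative
at $w'$ for small $\varepsilon$, and this persists under small perturbations
of the function. So for each cell we only need to examine its own moving
vertices and their displaced versions.

A cell $R$ as above is still exposed by $\phi_R$, by \eqref{5.3}. The cell
$Q_j$ is exposed by $\phi_j-\psi_j$, by \eqref{5.1}.

Now consider $Q_j'$. As $\varepsilon\to0$, the points $z_j,c_j',a_j'$ tend to
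affinely independent zeros of $\phi_j+\psi_j$. So there are affine functions
$\theta_\varepsilon\to\phi_j+\psi_j$ vanishing at these three points, and
hence at $b_j'$. For $w\in\{c_j,a_j,b_j\}$ and small $\varepsilon$,
\eqref{5.1} gives
\[
\theta_\varepsilon(w)=-\varepsilon\,d\theta_\varepsilon(\dot w)<0.
\]
Thus $\theta_\varepsilon$ exposes $Q_j'$.

\medskip
\textit{Step 3: the pair $\{a_k,b_k'\}$ is exposed.} Let $\lambda$ be an
affine function with $\lambda(a_k)=0$, $\lambda(b_k)=1$ and
$\lambda(z_k)=\lambda(c_k)=\frac12$. Put
\[
\chi:=\phi_k-\frac{\varepsilon\tau}{\lambda(b_k')}\,\lambda .
\]
By \eqref{5.2}, $\chi$ vanishes at $a_k$ and $b_k'$. Its values at $b_k$ and
$a_k'$ are $-\varepsilon\tau+O(\varepsilon^2)$. Its values at $z_k$, $c_k$ and
$c_k'$ are $-\frac12\varepsilon\tau+O(\varepsilon^2)$. At every other vertex
its value tends to a negative value of $\phi_k$. So $\chi$ exposes
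$\{a_k,b_k'\}$ for small $\varepsilon$. \qed

\begin{lemma}
\label{L5.2}
Let $(Q_1,\dots,Q_k)$ be an initial segment of a chain in a configuration, and
let $\eta>0$. The configuration can be enlarged by two chains
\[
(Q_1',\dots,Q_k')\qquad\text{and}\qquad(Q_1'',\dots,Q_k'',R)
\]
with the following properties. The cells $Q_j'$ and $Q_j''$ lie within $\eta$
of $Q_j$ and have the same vertex $z$ as $Q_j$. Moreover,
\[
z(R)=a(Q_k'),\qquad c(R)=b(Q_k''),\qquad |a(R)-m(R)|\le\eta .
\]
\end{lemma}

\textit{Proof.} Apply Lemma \ref{L5.1}, with $\eta/2$, first to
$(Q_1,\dots,Q_k)$ and then to the new chain $(Q_1',\dots,Q_k')$. We obtain
$(Q_1'',\dots,Q_k'')$ and a function $\chi$ exposing $\{a_k',b_k''\}$. Let
$m:=(a_k'+b_k'')/2$. Choose a vector $v\in\ker d\chi$ with $|v|\le\eta$,
linearly independent of $b_k''-a_k'$, and set
\[
R:=(a_k',\,b_k'',\,m+v,\,m-v).
\]
The points $m\pm v$ are new. We give them level $k+1$, and $\chi$ exposes $R$.

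No other cell has both $a_k'$ and $b_k''$ as vertices. So the exposing
function of any other cell is negative at $m$, and hence at $m\pm v$ if $v$ is
small. Condition $(C3)$ is preserved, because $Q_k'$ is the last cell of its
chain, while $a_k''$ and $b_k''$ were vertices only of $Q_k''$. \qed

We call this operation \textit{branching at $Q_k$ with tolerance $\eta$}. Both
$Q_j'$ and $Q_j''$ are called \textit{copies} of $Q_j$, and $R$ is called an
\textit{offshoot} of $Q_k$.

We now construct the set. Start with a configuration consisting of one cell.
At stage $s=1,2,\dots$, branch at one existing cell with tolerance $\eta_s$.
Proceed in rounds, each round treating once every cell that exists when it
begins. In this way we branch at every cell infinitely often.

The tolerances are chosen as follows. Let $P_{k,s}$ be the convex hull of the
vertices of level at most $k$ present after stage $s$. The function exposing a
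cell $Q$ of level $k\ge2$ vanishes at $m(Q)$ and is negative on $P_{k-2,s}$.
So the minimum $\delta_s$ of $\dist(m(Q),P_{k-2,s})$, over all $k\ge2$ and all
cells $Q$ of level $k$ present after stage $s$, is positive. Put
\[
\eta_1:=1,\qquad\eta_{s+1}:=\min\{\eta_s/2,\ \delta_s/8\},\qquad
r_s:=\sum_{t>s}\eta_t .
\]
Then $r_s\to0$, and $r_s\le\delta_s/4$ for $s\ge1$.

The center of an offshoot of $Q$ made at stage $s$ lies within $\eta_s$ of
$m(Q)$. So its two new vertices lie within $2\eta_s$ of $m(Q)$. It follows
that
\begin{equation}
P_{k,s}\subset P_{k,s-1}+2\eta_s\mathbb B\qquad\text{for all }k\ge0,\ s\ge1.
\label{5.4}
\end{equation}
Define
\begin{equation}
K_k:=\overline{\bigcup\nolimits_{s}P_{k,s}},\qquad D_*:=\bigcup_{k\ge0}K_k .
\label{5.5}
\end{equation}
The sets $K_k$ are compact, convex and increasing. By \eqref{5.4}, $D_*$ is a
bounded convex $F_\sigma$ set.

For a cell $Q$, let $\mathcal D(Q)$ be the smallest set of cells that contains
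$Q$ and all copies of its members. A \textit{descendant} of $Q$ is a cell
obtained from $Q$ by passing finitely many times to a copy or an offshoot.

\begin{lemma}
\label{L5.3}
Let $Q$ be a cell of level $k$ created at stage $s$.\newline
$(i)$ Every member of $\mathcal D(Q)$ lies within $r_s$ of $Q$, and the center
of every descendant of $Q$ lies within $r_s$ of $m(Q)$.\newline
$(ii)$ If $k\ge2$, then $\dist(m(Q),K_{k-2})>r_s$.
\end{lemma}

\textit{Proof.} Successive passages to a copy or an offshoot take place at
strictly increasing stages $t>s$. Each moves the center by at most $\eta_t$,
and a passage to a copy moves every vertex by at most $\eta_t$. This gives
$(i)$. By \eqref{5.4}, $K_{k-2}\subset P_{k-2,s}+2r_s\mathbb B$. So the
distance in $(ii)$ is at least $\delta_s-2r_s\ge2r_s$. \qed

\begin{lemma}
\label{L5.4}
Let $g=\sum_{i\in\N}g_i$, where the $g_i$ are non-negative real-valued convex
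functions on $\R^4$, and assume that $g$ is finite on $D_*$. For every cell
$Q$ and every $\varepsilon>0$ there are $Q^*\in\mathcal D(Q)$ and an offshoot
$R$ of $Q^*$ such that
\[
g(m(\widetilde R))\le g(m(Q^*))+2\varepsilon,\qquad\forall\widetilde R\in\mathcal D(R).
\]
\end{lemma}

\textit{Proof.} Write $g=G_N+H_N$, where $G_N:=\sum_{i\le N}g_i$ is continuous
and $H_N:=\sum_{i>N}g_i$ is convex and lsc. Let $k$ be the level of $Q$, and
let $T$ be the closure of
\[
\big\{(a(\widetilde Q),b(\widetilde Q)):\widetilde Q\in\mathcal D(Q)\big\}.
\]
This is a compact subset of $K_k\times K_k$. Since $g$ is finite on $K_k$, the
closed sets
\[
\{(a,b)\in T:H_N(a)\le\varepsilon,\ H_N(b)\le\varepsilon\},\qquad N\in\N,
\]
cover $T$. By Baire's theorem, one of them has non-empty interior in $T$. So
there are $N$, $Q^*\in\mathcal D(Q)$ and $\rho>0$ such that
\begin{equation}
H_N(a(\widetilde Q))\le\varepsilon\quad\text{and}\quad
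H_N(b(\widetilde Q))\le\varepsilon
\label{5.6}
\end{equation}
for every $\widetilde Q\in\mathcal D(Q)$ within $\rho$ of $Q^*$. Decreasing
$\rho$, we may also assume that $G_N\le G_N(m(Q^*))+\varepsilon$ on
$m(Q^*)+\rho\mathbb B$.

Choose a stage $s$ with $r_{s-1}\le\rho$ at which we branch at $Q^*$. Let
$Q'$ and $Q''$ be the resulting copies of $Q^*$, and let $R$ be the offshoot.
The cell $Q'$ and all members of $\mathcal D(Q'')$ belong to $\mathcal D(Q)$.
By Lemma \ref{L5.3}, they lie within $\eta_s+r_s\le\rho$ of $Q^*$.

Whenever a cell is copied, its vertex $z$ is kept and its predecessor in the
chain is copied with it. So, for each $\widetilde R\in\mathcal D(R)$, there is
$\widetilde Q\in\mathcal D(Q'')$ with
\[
m(\widetilde R)=\tfrac12\big(z(\widetilde R)+c(\widetilde R)\big)
=\tfrac12\big(a(Q')+b(\widetilde Q)\big).
\]
This point lies within $\rho$ of $m(Q^*)$, so
$G_N(m(\widetilde R))\le g(m(Q^*))+\varepsilon$. By \eqref{5.6} and convexity,
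$H_N(m(\widetilde R))\le\varepsilon$. Adding the two bounds finishes the
proof. \qed

\begin{theorem}[Forced enlargement of the domain]
\label{T5.1}
Let $D_*\subset\R^4$ be the bounded convex $F_\sigma$ set in \eqref{5.5}, and
let $f$ be the robust sum of any family of real-valued convex functions on
$\R^4$. If $f$ is finite on $D_*$, then $f$ is finite at some point of
$\overline{D_*}\setminus D_*$.
\end{theorem}

\textit{Proof.} By Lemma \ref{L2.1}, the function $\sum_{i\in I}f_i^+$ agrees
on $\overline{D_*}$ with a countable sum $g$ as in Lemma \ref{L5.4}. By
\eqref{2.1}, it is enough to find $x\in\overline{D_*}\setminus D_*$ with
$g(x)<+\infty$.

Let $R_1$ be the initial cell. Given $R_k$, let $R_{k+1}$ be the offshoot
supplied by Lemma \ref{L5.4} for $Q=R_k$ and $\varepsilon=2^{-k}$. Then $R_k$
has level $k$, and $R_{k+1}$ is a descendant of $R_k$. Put
\[
M_k:=\sup\{g(m(\widetilde R)):\widetilde R\in\mathcal D(R_k)\}.
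\]
All centers lie in $D_*$, so Lemma \ref{L5.4} gives $M_2<+\infty$ and
$M_{k+1}\le M_k+2^{1-k}$. Hence the sequence $g(m(R_k))$ is bounded.

Let $s_k$ be the stage at which $R_k$ is created, $k\ge2$. Then
$s_k\to\infty$, and Lemma \ref{L5.3}$(i)$ gives $|m(R_l)-m(R_k)|\le r_{s_k}$
for $l\ge k$. So the centers converge to a point $x\in\overline{D_*}$, and
$g(x)<+\infty$ because $g$ is lsc. Since $|x-m(R_k)|\le r_{s_k}$, Lemma
\ref{L5.3}$(ii)$ shows that $x\notin K_{k-2}$ for every $k\ge2$. Thus
$x\notin D_*$. \qed

\begin{remark}
The bound $1$ in \eqref{4.1} cannot be replaced by $2$ in Proposition
\ref{P4.1}. Otherwise the proof of Theorem \ref{T4.1} would extend to $n=4$,
contradicting Theorem \ref{T5.1}.
\end{remark}

\section{Domains of residuals and of Laplace transforms}

We return to the two instances of the introduction.

\begin{theorem}[The dimension threshold]
\label{T6.1}
Let $n\in\N$ and $1\le p<\infty$, and let $\mathcal C_n$ be the class of
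non-empty convex $F_\sigma$ subsets of $\R^n$. The following conditions are
equivalent:\newline
$(i)$ $n\le3$.\newline
$(ii)$ Every $D\in\mathcal C_n$ is the domain of the robust sum of a sequence
of affine functions.\newline
$(iii)$ Every $D\in\mathcal C_n$ is the domain of the robust-$L_p$ residual
\eqref{1.2} of a linear inequality system.\newline
$(iv)$ Every $D\in\mathcal C_n$ is the domain of the Laplace transform of a
positive Borel measure.\newline
$(v)$ Every $D\in\mathcal C_n$ is the domain of the robust sum of a family of
real-valued convex functions.
\end{theorem}

\textit{Proof.} $[(i)\Longrightarrow(ii),(iii),(iv)]$ Let
$\ell_i=\langle y_i,\cdot\rangle-t_i$ be given by Theorem \ref{T4.1}. By
\eqref{3.1}, both $\sum_i\ell_i^+$ and $\sum_i(\ell_i^+)^p$ are finite exactly
on $D$. This proves $(ii)$ and $(iii)$. Let $\mu$ be the sum over $i\in\N$ of
the point masses $e^{-i(t_i+1)}$ at $iy_i$. Then
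\[
L_\mu(x)=\sum_{i\in\N}e^{\,i(\ell_i(x)-1)}.
\]
For $x\in D$, the $i$-th term is at most $e^{-i}$ for all large $i$. For
$x\notin D$, infinitely many terms are at least $1$. This proves $(iv)$.

$[(ii)\Longrightarrow(v)]$ and $[(iii)\Longrightarrow(v)]$ hold because the
summands involved are real-valued and convex.

$[(iv)\Longrightarrow(v)]$ If $L_\mu$ is finite at some point, then $\mu$ is
finite on bounded sets. So the summands in \eqref{1.3} are real-valued convex
functions.

$[(v)\Longrightarrow(i)]$ If $n\ge4$, the set $D_*\times\{0\}$ belongs to
$\mathcal C_n$. Restricting any family to $\R^4\times\{0\}$ and applying
Theorem \ref{T5.1}, we see that this set is not the domain of its robust sum.
\qed

If $0\in D$, the measure in $(iv)$ is finite and non-zero, so it can be
normalized. Since $D_*$ can be translated to contain the origin, we obtain:

\begin{corollary}
Every convex $F_\sigma$ subset of $\R^n$ containing the origin is the domain
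of the moment generating function of a random vector if and only if $n\le3$.
\end{corollary}

\begin{remark}
By Lemma \ref{L2.2}, suprema and robust sums of real-valued convex functions
on $\R^n$ have the same class of domains exactly when $n\le3$. For $n\ge4$,
Corollary \ref{C4.1} gives sufficient conditions for a set to be the domain of
a robust sum. We do not have a geometric description of all such sets in those
dimensions.
\end{remark}

\end{document}
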